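# Two Dichotomies for Maximally Permissive Similarity Control of Finite Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximally permissive supervisors that Takai and Wang et al. construct for the similarity control problem are powerset automata. Their state space is exponential for finite specifications, and Wang et al. left open how to present them finitely for infinite systems such as pushdown automata. This paper determines, under full event observation, exactly which finite plants allow one to do better. A parameter of the plant, its control ambiguity, is introduced. If it is finite, every solvable specification with $n$ states has a maximally permissive supervisor of size polynomial in $n$, with a degree that depends on the plant. If it is infinite, $2^{\Theta(n)}$ states are needed in the worst case. We also characterize the finite plants for which every solvable pushdown specification without silent moves has a maximally permissive pushdown supervisor, and we synthesize such a supervisor for these plants. Both properties of a plant are decidable in polynomial time.

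## I. Introduction

In the supervisory control theory of Ramadge and Wonham [1], a supervisor restricts a plant so that it meets a specification, without disabling uncontrollable events. When plants and specifications are nondeterministic, languages no longer describe them adequately, and bisimulation [2] or simulation [3] is used instead.

The similarity control problem requires the supervised plant to be simulated by the specification. Kushi and Takai characterized its solvable instances [3], and Takai constructed a maximally permissive supervisor [4]. The construction has been carried over to partial observation [5] and to required events [6]. Wang et al. [7] showed that it can fail for specifications that are not image-finite, and repaired it by means of saturated $(G,R)$-automata.

All these supervisors record sets of pairs of a plant state and a specification state. This leads to two difficulties, both raised at the end of [7]. For finite systems, the proposed methods for synthesis and for checking maximal permissiveness are exponential. For infinite systems given by finite means, such as pushdown automata, no effective method is provided.

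The main contribution of this paper is to determine for which finite plants these difficulties can be removed. We fix the plant $G$ and let the specification vary. As in [4], all events are observable and there are no marked states. We introduce the *control ambiguity* $\mathrm{ca}(G)$, which counts the runs of $G$ that a supervisor has to keep apart, and a related condition called *tameness*. Two dichotomies are proved.

- If $\mathrm{ca}(G)$ is finite, a maximally permissive supervisor for a solvable specification with $n$ states can be built in time polynomial in $n$. Otherwise the smallest one has $2^{\Theta(n)}$ states in the worst case (Theorem 2).
- If $G$ is tame, a maximally permissive pushdown supervisor can be computed for every solvable pushdown specification without silent moves. Otherwise some such specification has none, even if the supervisor may use silent moves (Theorem 3).

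Which case applies can be decided in polynomial time. The lower bounds concern all supervisors, however their states are represented. For plants with a controllable shutdown event, a finite $\mathrm{ca}(G)$ is the exact degree of the polynomial size bound, and tameness means $\mathrm{ca}(G)\le1$.

The closest earlier result on pushdown specifications is that of Schmuck et al. [8], who compute least restrictive controllable behavior for finite plants and deterministic context-free specification languages. If the plant is deterministic context-free as well, controllability is undecidable [9]. Here both the plant and the specification may be nondeterministic.

Our supervisor refines that of [4], [7]. Discarding simulated states from a powerset construction is an idea used in language inclusion testing [10], and a different parameter that limits such constructions is studied in [11]. Our size bounds use the ambiguity criterion of Weber and Seidl [12] and a fooling set argument in the style of [13].

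Section II contains preliminaries, and Section III defines control ambiguity and tameness. Section IV constructs the supervisor. Sections V and VI treat finite and pushdown specifications respectively, and Section VII concludes.

## II. Preliminaries

An automaton $G=(X,\Sigma,\longrightarrow,X_0)$ has a set $X$ of states, a finite set $\Sigma$ of events, a labeled transition relation and a nonempty set $X_0$ of initial states. The set $\Sigma$ is partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$. We write $\mathrm{Post}(x,\sigma)$ for the set of $\sigma$-successors of $x$, and call $G$ *image-finite* if all these sets are finite. The set of *traces* of $x$, that is, of labels of finite paths from $x$, is $L(x)$. Chains and antichains of words refer to the prefix order.

**Convention:** The plant $G$ is always finite and has state set $X$. The specification $R$ has state set $Z$. To avoid treating initial states separately, every automaton is given an auxiliary *root*, whose only transitions lead to the initial states and carry a dummy event outside $\Sigma$. Roots are not counted as states, and are compared and composed only with roots. An automaton is identified with its root.

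For states $p,q$ of any automata, the *synchronous composition* $p\|q$ has a $\sigma$-transition to $p'\|q'$ whenever $p\xrightarrow{\sigma}p'$ and $q\xrightarrow{\sigma}q'$. A relation $\Phi$ is a *simulation* if $(p,q)\in\Phi$ and $p\xrightarrow{\sigma}p'$ imply $q\xrightarrow{\sigma}q'$ for some $q'$ with $(p',q')\in\Phi$. We write $p\sqsubseteq q$ if some simulation contains $(p,q)$, and $p\simeq q$ if also $q\sqsubseteq p$.

**Definition 1.** [3], [4], [7] A supervisor $S$ is *admissible* if, for every reachable state $y\|x$ of $S\|G$, each uncontrollable event enabled at $x$ is enabled at $y$. The set $SP(G,R)$ consists of the admissible $S$ with $S\|G\sqsubseteq R$, and $R$ is *solvable* if this set is nonempty. The set $MSP(G,R)$ of *maximally permissive* supervisors consists of the $S\in SP(G,R)$ with $S'\|G\sqsubseteq S\|G$ for all $S'\in SP(G,R)$.

We use the following notation for states.

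- $0$ is a deadlock, $\sigma.p$ has a single transition, labeled $\sigma$, to $p$, and $p+q$ has the outgoing transitions of both $p$ and $q$.
- $\langle s\rangle$ is a path labeled by the word $s$, and $p^{\le j}$ is the unfolding of $p$ cut off at depth $j$.
- For a nonempty word $f$, $\mathrm{Av}(d,f)$ is a deterministic state whose traces are the words with no prefix in $\Sigma^df$. It is built from the states $\mathrm{Av}(d',f)$ with $d'\le d$, the states $\mathrm{Av}(0,f')$ with $f'$ a nonempty suffix of $f$, and one state that allows everything.

The operators $\|$, $+$ and $\sigma.$ are monotone for $\sqsubseteq$. The following facts are standard (see [14] for background).

**(S1)** $r\sqsubseteq p\|q$ iff $r\sqsubseteq p$ and $r\sqsubseteq q$.

**(S2)** $p\sqsubseteq q$ implies $L(p)\subseteq L(q)$. The converse holds if $q$ belongs to a deterministic automaton.

**(S3)** If $q$ belongs to an image-finite automaton and $p\not\sqsubseteq q$, then $p^{\le j}\not\sqsubseteq q$ for some $j$. For automata with $m$ and $n$ states, every $j\ge mn$ will do.

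**(S4)** For each $j$, the states $p^{\le j}$ fall into finitely many $\simeq$-classes, and finite trees representing them can be computed.

**Definition 2.** The *completion* $T^+$ of an automaton $T$ has a new state $\bot$ and, for every $\sigma\in\Sigma_{uc}$, a new $\sigma$-transition to $\bot$ from every state, including $\bot$ but not the root. We write $t^+$ for the state $t$ regarded in $T^+$. The automaton $T$ is *safe* if $T^+\|G\sqsubseteq R$.

Completion is monotone, and $t\sqsubseteq t^+$. A word that ends in a controllable event is a trace of $t^+$ only if it is a trace of $t$. Put
$$W^\uparrow=\{(x,z)\in X\times Z:\ 0^+\|x\sqsubseteq z\}.$$
This is the greatest fixpoint on which the constructions in [4], [7] are based.

**Lemma 1.**

(1-a) Every $S\in SP(G,R)$ is safe. If $T$ is safe, then $T^+\in SP(G,R)$ and every $T'\sqsubseteq T$ is safe.

(1-b) A supervisor $S\in SP(G,R)$ is maximally permissive iff $T\sqsubseteq S$ for every safe $T\sqsubseteq G$.

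(1-c) If $S\in MSP(G,R)$ and $T\sqsubseteq G$, then $T\sqsubseteq S$ iff $T$ is safe.

*Proof:* (1-a) For each reachable $y\|x$, relate both $y^+\|x$ and $\bot\|x$ to $y\|x$. By admissibility this gives $S^+\|G\sqsubseteq S\|G\sqsubseteq R$. The other claims hold because completions are admissible and completion is monotone.

(1-b) If $S$ is maximally permissive and $T\sqsubseteq G$ is safe, then $T\sqsubseteq T^+\|G\sqsubseteq S\|G\sqsubseteq S$. Conversely, let $S'\in SP(G,R)$. Then $S'\|G$ is safe by (1-a) and is simulated by $G$. Hence it is simulated by $S$, and by (S1) also by $S\|G$.

(1-c) follows from (1-a) and (1-b). ∎

A *sibling set* of $G$ is a set $\mathrm{Post}(x,\sigma)$, where $x$ may be the root. The plant is *pruned* if all its states are reachable and distinct members of a sibling set are $\sqsubseteq$-incomparable. Any plant can be pruned in polynomial time: retain in each sibling set one representative of every maximal $\simeq$-class, and delete unreachable states. The result is simulation equivalent to $G$ (cf. [15]). Since admissibility depends only on the traces of $G$, pruning changes neither $SP(G,R)$ nor $MSP(G,R)$. *From now on $G$ is assumed to be pruned.*

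**Lemma 2.** Suppose that transitions of an automaton $A$ are redirected to states of $A$ that are $\simeq$-equivalent to their old targets. Then each state, and the root, is $\simeq$-equivalent to its original.

*Proof:* The preorder $\sqsubseteq$ of $A$ is a simulation from $A$ to the new automaton, and also from the new automaton to $A$. ∎

A *pushdown automaton* has as states the configurations consisting of a control state and a stack with a permanent bottom marker. It has finitely many initial configurations and finitely many rules, each labeled by an event, so it is image-finite. In a pushdown automaton *with silent moves*, rules may also be labeled $\varepsilon$, and a $\sigma$-transition is a sequence of moves labeled in $\varepsilon^*\sigma\varepsilon^*$. We use two known results, valid for both kinds.

**(P1)** Sets of configurations definable in the modal $\mu$-calculus are effectively regular [16], [17]. This applies to $\{z:p\sqsubseteq z\}$ when $p$ is a state of a finite automaton.

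**(P2)** Rules may be guarded by regular sets of configurations. Such guards are eliminated by storing states of finite automata on the stack [18].

## III. The Control Ambiguity of a Plant

Our supervisor will guess a run of the plant and allow only what this run can do, together with all uncontrollable events. The next definition describes which other runs it must then take into account.

**Definition 3.** For $g,x,x'\in X$, write $x\preceq_g x'$ if $g^+\|x\sqsubseteq x'$. For a sibling set $B$, fix a set $\mathrm{Max}_g(B)$ consisting of one member of each $\preceq_g$-maximal class of $B$.

A *route* is a path $\pi=g_0\xrightarrow{\sigma_1}g_1\cdots\xrightarrow{\sigma_l}g_l$ of $G$, where $g_0$ is the root and $l\ge1$. A *shadow* of $\pi$ is a route $x_0\xrightarrow{\sigma_1}x_1\cdots\xrightarrow{\sigma_l}x_l$ such that
$$x_j\in\mathrm{Max}_{g_j}(\mathrm{Post}(x_{j-1},\sigma_j))\qquad(1\le j\le l).$$
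This shadow is said to *end in the pair* $(g_l,x_l)$.

By (S1), $x\preceq_gx'$ is equivalent to $g^+\|x\sqsubseteq g^+\|x'$. Hence $\preceq_g$ is a preorder. Also by (S1),
$$t\sqsubseteq g\ \text{ and }\ x\preceq_gx'\quad\text{imply}\quad t^+\|x\sqsubseteq t^+\|x'.\tag{1}$$
Since $g\preceq_gx$ implies $g\sqsubseteq x$ and $G$ is pruned, $g\in\mathrm{Max}_g(B)$ whenever $g\in B$. Thus every route is a shadow of itself. All results below hold for any choice of representatives.

**Definition 4.** Pairs $(g,x)\in X\times X$ are regarded as states of $G\|G$. Put
$$K(g,x)=L(g)\cap L(x)\cap\Sigma^*\Sigma_c .$$
The pair is *linear* if $K(g,x)$ is a chain, and *rich* if $K(g,x)$ contains an infinite antichain.

If $(g,x)\xrightarrow{\sigma}(g',x')$, then $\sigma K(g',x')\subseteq K(g,x)$. So successors of linear pairs are linear, and predecessors of rich pairs are rich.

**Lemma 3.**

(3-a) Let $(g,x)$ lie on a cycle labeled $v$. If $\tau\in K(g,x)$ is not a prefix of $v^\omega$, then $\{v^j\tau:j\ge0\}$ is an antichain in $K(g,x)$. Such a $\tau$ exists if $(g,x)$ is not linear.

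(3-b) A pair is rich iff it can reach a nonlinear pair that lies on a cycle.

(3-c) If $(g,x)$ is not rich, then every path of $|X|^2$ steps from it ends in a linear pair, and $K(g,x)$ is a finite union of chains.

*Proof:* For $j<j'$, the word $v^{j'}\tau$ agrees with $v^\omega$ at the first position where $v^j\tau$ differs from $v^\omega$. Moreover, the prefixes of $v^\omega$ form a chain. This proves (3-a) and the "if" part of (3-b).

Suppose that $(g,x)$ reaches no nonlinear pair on a cycle. A path of $|X|^2$ steps repeats a pair, so it ends in a linear pair. Thus $K(g,x)$ consists of finitely many short words and finitely many chains $sK(g',x')$ with $|s|=|X|^2$. In particular $(g,x)$ is not rich. This proves the rest. ∎

Consequently every rich pair has a *lasso* $(u,v,\tau)$. This means that $u$ leads from it to a pair $(p,q)$ on a cycle labeled $v$, that $\tau\in K(p,q)$, that $|\tau|\le|v|$, and that $\tau$ is not a prefix of $v$. The length condition is obtained by replacing $v$ with a power of $v$. The word $u$ can be made arbitrarily long.

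**Definition 5.** The *control ambiguity* $\mathrm{ca}(G)\in\mathbb N\cup\{\infty\}$ is the supremum, over all routes, of the number of shadows that end in a rich pair. The number $\overline{\mathrm{ca}}(G)\ge\mathrm{ca}(G)$ is defined likewise, counting the shadows that end in a pair with infinite $K$.

A *fork* in a sibling set $B$ is a pair $(g,x)$ with $g\in B$ and $x\in\mathrm{Max}_g(B)\setminus\{g\}$. It is *late* if $B=\mathrm{Post}(p',\sigma)$, where $p'$ is reachable from a state $p$ that lies on a cycle and has $(p,p)$ rich. The plant is *tame* if

(5-a) no fork is rich, and

(5-b) $K(g,x)$ is finite for every late fork $(g,x)$.

**Observation 1.** Clause (5-a) holds iff $\mathrm{ca}(G)\le1$.

*Proof:* A shadow different from its route first leaves the route at a fork. If the shadow ends in a rich pair, that fork is rich. Conversely, if a fork $(g,x)$ is rich, so is $(g,g)$. A route ending at the fork then has two shadows that end in rich pairs. ∎

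Let $H$ be the following finite word automaton, whose letters are the transitions of $G$. Its initial state is the pair of roots, and its other states are the rich pairs. On the letter $g\xrightarrow{\sigma}g'$ it may move from $(g,x)$ to any rich $(g',x')$ with $x'\in\mathrm{Max}_{g'}(\mathrm{Post}(x,\sigma))$. Unreachable states are deleted and all states accept. The runs of $H$ on a route are exactly the shadows that end in a rich pair.

Weber and Seidl [12] proved that a trim word automaton has unboundedly many accepting runs per word iff the following condition holds, and that it is decidable in polynomial time.

**(IDA)** There are distinct states $P,Q$ and a word that leads from $P$ to $P$, from $P$ to $Q$, and from $Q$ to $Q$.

**Proposition 1.** We have $\mathrm{ca}(G)=\infty$ iff $H$ satisfies (IDA). Finiteness of $\mathrm{ca}(G)$ and tameness of $G$ are decidable in polynomial time.

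*Proof:* The first claim is the criterion just quoted. The preorders $\preceq_g$ are obtained from the simulation preorder between $G^+\|G$ and $G$. A pair is nonlinear iff there are $s$ and $\sigma\ne\sigma'$ such that $s\sigma$ and $s\sigma'$ are both prefixes of words in $K$. This is a reachability question in the square of $G\|G$. Richness, by (3-b), lateness, and finiteness of $K$ are reachability questions as well. ∎

**Example 1.** Let $a,b,c$ be controllable and $e,e'$ uncontrollable. Start from the plant with initial state $p$ and transitions
$$p\xrightarrow{a}g,\qquad p\xrightarrow{a}x,\qquad g\xrightarrow{e}p,\qquad x\xrightarrow{e'}p .$$
In each of the following variants $(g,x)$ is a late fork. The last column gives the worst-case supervisor size for $n$-state specifications, according to Theorem 2 below.

| Transitions added | $\mathrm{ca}$ | $\overline{\mathrm{ca}}$ | Tame | Size |
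|---|---|---|---|---|
| none | 1 | 1 | yes | $\Theta(n)$ |
| $c$-loops at $g$ and $x$ | 1 | 2 | no | $O(n^2)$ |
| $b$- and $c$-loops at $g$ and $x$ | 2 | 2 | no | $\Theta(n^2)$ |
| $g\xrightarrow{c}p$ and $x\xrightarrow{c}p$ | $\infty$ | $\infty$ | no | $2^{\Theta(n)}$ |

If $e$ and $e'$ are made controllable, all forks disappear and all four plants become tame. So control ambiguity is not determined by the transition graph alone.

## IV. The Guided $(G,R)$-automaton

**Definition 6.** The *guided $(G,R)$-automaton* $D$ has the states $(g,W)$, where $g\in X$ and $W$ is a finite subset of $W^\uparrow$. It has a transition $(g,W)\xrightarrow{\sigma}(g',W')$ iff

(6-a) $g\xrightarrow{\sigma}g'$, and

(6-b) $W'$ is obtained by choosing, for each $(x,z)\in W$ and each $x'\in\mathrm{Max}_{g'}(\mathrm{Post}(x,\sigma))$, one pair $(x',z')\in W^\uparrow$ with $z\xrightarrow{\sigma}z'$.

The root of $D$ is $(G,\{(G,R)\})$, and its transitions follow the same rule.

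Suppose that $(g,W)$ is reached along a path whose first components form the route $\pi$. By induction, each shadow of $\pi$ determines a pair $(x,z)\in W$, where $x$ is its last state, and every member of $W$ arises in this way.

**Lemma 4.** For every state $t$ of any automaton, $t\sqsubseteq(g,W)$ iff
$$t\sqsubseteq g\quad\text{and}\quad t^+\|x\sqsubseteq z\ \text{ for all }(x,z)\in W.\tag{2}$$
The same holds for roots.

*Proof:* ($\Leftarrow$) We show that (2) defines a simulation. Let $t\xrightarrow{\sigma}t'$. Choose $g\xrightarrow{\sigma}g'$ with $t'\sqsubseteq g'$. For each $(x,z)$ and $x'$ as in (6-b), choose $z\xrightarrow{\sigma}z'$ with $t'^+\|x'\sqsubseteq z'$. Since $0\sqsubseteq t'$, we have $(x',z')\in W^\uparrow$. The resulting successor $(g',W')$ satisfies (2) with $t'$.

($\Rightarrow$) By (6-a), $(g,W)\sqsubseteq g$. It remains to prove $d^+\|x\sqsubseteq z$ for $d=(g,W)$ and $(x,z)\in W$. Relate $r$ to $z$ if $r\sqsubseteq z$, or if $r\sqsubseteq d^+\|x$ for some such $d$ and $x$. We check that this is a simulation. In the second case, a move $r\xrightarrow{\sigma}r'$ is matched by a move of $d^+\|x$ of one of two kinds.

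If that move leads to $\bot\|x''$, then $(x,z)\in W^\uparrow$ yields $z\xrightarrow{\sigma}z'$ with $r'\sqsubseteq\bot\|x''\sqsubseteq z'$.

Otherwise it leads to $d'^+\|x''$ with $d'=(g',W')$. Take $x'\in\mathrm{Max}_{g'}(\mathrm{Post}(x,\sigma))$ with $x''\preceq_{g'}x'$. Since $d'\sqsubseteq g'$, (1) gives $r'\sqsubseteq d'^+\|x'$. By (6-b) there is $(x',z')\in W'$ with $z\xrightarrow{\sigma}z'$, and $r'$ is related to $z'$. ∎

**Theorem 1.** Let $G$ be finite and let $R$ be any solvable specification. If $A\simeq D$, then $A^+\in MSP(G,R)$. Moreover, $S\in SP(G,R)$ is maximally permissive iff $D\sqsubseteq S$.

*Proof:* Applied to roots, Lemma 4 says that $T\sqsubseteq D$ iff $T\sqsubseteq G$ and $T$ is safe. Since $R$ is solvable, the automaton consisting of one deadlock is safe, so $D$ has an initial state. Both claims now follow from Lemma 1. ∎

The next lemma shows that a constraint $t^+\|x\sqsubseteq z$ takes a simple form when $K(g,x)$ is finite or a chain. Let $h$ bound the lengths of the words in all finite sets $K(g,x)$. By (S4), fix a finite set $\mathcal F$ of finite trees representing the states $p^{\le h}$, and put
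$$z[x]=\sum\{F^+\|x:\ F\in\mathcal F,\ F^+\|x\sqsubseteq z\}.$$
All possible values of $z[x]$ are states of one finite automaton $U$ that depends only on $G$.

**Lemma 5.** Let $(x,z)\in W^\uparrow$ and $t\sqsubseteq g$.

(i) If $K(g,x)$ is finite, then $t^+\|x\sqsubseteq z$ iff $t^+\|x\sqsubseteq z[x]$.

(ii) Let $R$ be image-finite and $(g,x)$ linear. If $g^+\|x\sqsubseteq z$, then $t^+\|x\sqsubseteq z$. Otherwise there is a shortest $f\in K(g,x)$ with $\langle f\rangle^+\|x\not\sqsubseteq z$, and
$$t^+\|x\sqsubseteq z\quad\text{iff}\quad f\notin L(t).$$
We call $f$ the *forbidden word* of $(g,x,z)$. If $R$ is finite, then $|f|\le(|X|+1)|X||Z|$.

*Proof:* (i) No controllable event occurs in $t^+\|x$ after the $h$-th step. Hence $t^+\|x\simeq(t^{\le h})^+\|x\simeq F^+\|x$ for some $F\in\mathcal F$. If $z$ simulates this state, so does $z[x]$. The converse follows from $z[x]\sqsubseteq z$.

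(ii) The first claim holds by monotonicity. Suppose that $t^+\|x\not\sqsubseteq z$. By (S3), there is $j$ such that $r=(t^+\|x)^{\le j}$ is not simulated by $z$. Let $s$ be the longest word of $K(g,x)\cap L(t)$ of length at most $j$, or the empty word if there is none.

Since $K(g,x)$ is a chain, every trace of $r$ is a prefix of $s$ followed by uncontrollable events. Thus $\langle s\rangle^+$ simulates $r$, by following $s$ as long as possible and then moving to $\bot$. So $r\sqsubseteq\langle s\rangle^+\|x$, and hence $\langle s\rangle^+\|x\not\sqsubseteq z$. The word $s$ is nonempty because $(x,z)\in W^\uparrow$.

Taking $t=g$ shows that $f$ exists, and (S3) bounds its length. For any $t$ with $t^+\|x\not\sqsubseteq z$, the word $f$ is a prefix of the word $s$ found above, so $f\in L(t)$. Conversely, $f\in L(t)$ gives $\langle f\rangle\sqsubseteq t$ and hence $t^+\|x\not\sqsubseteq z$. ∎

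To use (i), we adjoin $U$ to $R$ without adding initial states. When $K(g,x)$ is finite, we may then replace a pair $(x,z)$ in a state $(g,W)$ by $(x,z[x])$. The new pair lies in $W^\uparrow$ by the case $t=0$, and the new state is equivalent to the old one by Lemma 4. We call this *freezing* the pair.

## V. Finite Specifications

All our lower bounds are built from one device, which forces the specification to follow a chosen shadow. Fix $k\ge(|X|+1)|X|^2$ and put $F_g=g^{\le k}$.

**Definition 7.** Let $g\xrightarrow{\sigma}g'$, let $x\in X$ and $M=\mathrm{Max}_{g'}(\mathrm{Post}(x,\sigma))$. For each $x'\in M$, let $O(x')$ be a finite set of states simulated by $x'$, called its *options*. The *gate* for these data is the state
$$z=(F_g^+\|x)+\sum_{x'\in M}\ \sum_{o\in O(x')}\sigma.o .$$
Unless stated otherwise, $O(x')=\{x'\}$. We also allow $g$ and $x$ to be the root, in which case the first summand is omitted and $F_g=0$.

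Every gate satisfies $z\sqsubseteq x$, so it can serve as an option of another gate. By coinduction this remains true for recursively defined gates.

**Lemma 6.** Let $z$ be as in Definition 7, and let $t=F+\sigma.t'$ with $F\sqsubseteq F_g$ and $t'\sqsubseteq g'$.

(i) If every $x'\in M$ has an option $o$ with $t'^+\|x'\sqsubseteq o$, then $t^+\|x\sqsubseteq z$.

(ii) Let $t^+\|x\sqsubseteq z$ and $x'\in M$. Then $t'^+\|x'\sqsubseteq o$ for some $o\in O(x')$, provided that

- (long) $L(t')\cap L(x')$ contains a word of length at least $k$ that ends in a controllable event, and
- (apart) $t'^+\|x'\not\sqsubseteq x''$ for all $x''\in M\setminus\{x'\}$.

(iii) Condition (apart) holds if $F_{g'}\sqsubseteq t'$.

*Proof:* (i) The moves of $F^+\|x$ are matched by the first summand of $z$. Every other move leads to some $t'^+\|x''$, where $x''\preceq_{g'}x'$ for some $x'\in M$. By (1), it is matched by an option of $x'$.

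(ii) Some $\sigma$-successor of $z$ simulates $t'^+\|x'$. By (long), it does not come from the first summand. By (apart), it is not an option of another member of $M$.

(iii) We have $(g'^+\|x')^{\le k}\sqsubseteq F_{g'}^+\|x'\sqsubseteq t'^+\|x'$. If $x''\in M$ simulates the last state, then $x'\preceq_{g'}x''$ by (S3) and the choice of $k$. Hence $x''=x'$. ∎

The default option $x'$ always satisfies the hypothesis of (i).

Gates will be tested with the following automata. A *comb* is a sequence $\gamma=(F_1,\sigma_1)\cdots(F_j,\sigma_j)$ in which the $F_i$ are finite trees. Put
$$\gamma\cdot t=F_1+\sigma_1.\bigl(F_2+\sigma_2.(\cdots(F_j+\sigma_j.t)\cdots)\bigr).$$
The displayed transitions $\sigma_1,\dots,\sigma_j$ form its *spine*. For a path $\rho$ of $G$, the *full* comb $\bar\rho$ has the letter $(F_g,\sigma)$ for each transition $g\xrightarrow{\sigma}g'$ of $\rho$. The *bare* comb $\rho^\circ$ has $(0,\sigma)$ instead. If the last state of $\rho$ simulates $t$, then its first state simulates both $\bar\rho\cdot t$ and $\rho^\circ\cdot t$.

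**Lemma 7.** Let $\pi$ be a route ending in $g$. Let $\xi_1,\dots,\xi_r$ be shadows of prefixes of $\pi$, none a prefix of another. Let $x_i$ be the last state of $\xi_i$, and let $s_i$ be the label of the part of $\pi$ that remains after $\xi_i$. Let $E_1,\dots,E_r$ be disjoint nonempty finite subsets of $L(g)\cap\Sigma^*\Sigma_c$, with union $E$. Suppose that every $f\in E_i$ satisfies the following.

(7-a) $|f|>k$ and $s_if\in L(x_i)$.

(7-b) $f$ has a nonempty suffix $\kappa_f$ such that no other word of $E$ has a prefix in $\Sigma^{|f|-|\kappa_f|}\kappa_f$.

Build $R$ with one gate for each proper prefix of some $\xi_i$, formed from the last state of that prefix and the next transition of $\pi$. The gate of the empty prefix is the root. A one-step extension that is again such a proper prefix has its own gate as its only option. The extension $\xi_i$ has the options
$$o_f=x_i\,\|\,\mathrm{Av}(|s_if|-|\kappa_f|,\kappa_f)\qquad(f\in E_i).$$
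Then $R$ is solvable, and every $S\in MSP(G,R)$ has at least $\prod_i|E_i|$ states.

*Proof:* For $A\subseteq E$ put
$$T_A=\bar\pi\cdot\Bigl(F_g+\sum_{f\in A}\langle f\rangle\Bigr).$$
Then $T_A\sqsubseteq G$. Let $t_i$ be the state on the spine of $T_A$ after as many steps as $\xi_i$ has.

**Claim.** $T_A$ is safe iff $E_i\not\subseteq A$ for all $i$.

Let $f\in E_i\setminus A$. A trace of $t_i^+$ of length $|s_if|$ that ends in $\kappa_f$ would be a trace of $t_i$. Since $|f|>k$, it would consist of $s_i$ followed by a prefix of a word of $A$, contrary to (7-b). So $t_i^+\|x_i\sqsubseteq o_f$ by (S1) and (S2). If such an $f$ exists for every $i$, then Lemma 6(i), applied from the deepest gates back to the root, shows that $T_A$ is safe.

Conversely, suppose that $T_A$ is safe and $E_i\subseteq A$. Apply Lemma 6(ii) along $\xi_i$. Condition (long) holds by (7-a), and (apart) holds by Lemma 6(iii). We obtain $t_i^+\|x_i\sqsubseteq o_f$ for some $f\in E_i$. But $s_if$ is a trace of the left side and not of $o_f$. This proves the claim.

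In particular $T_\emptyset$ is safe, so $R$ is solvable. Now let $A$ range over the $\prod_i|E_i|$ subsets of $E$ that omit exactly one word from each $E_i$. By (1-c), $T_A\sqsubseteq S$. Match the spine of $T_A$ by a path of $S$, and let $y_A$ be its last state. If $y_A=y_{A'}$, then the path chosen for $A$ shows $T_{A\cup A'}\sqsubseteq S$. So $T_{A\cup A'}$ is safe, and the claim forces $A=A'$. ∎

Let $\mathrm{size}_G(n)$ be the least number such that every solvable specification with at most $n$ states has a maximally permissive supervisor with at most that many states. Constants in asymptotic notation may depend on $G$.

**Theorem 2.** Let $G$ be a finite plant.

(i) If $\mathrm{ca}(G)=\infty$, then $\mathrm{size}_G(n)=2^{\Theta(n)}$.

(ii) If $\mathrm{ca}(G)<\infty$, then $\mathrm{size}_G(n)$ is bounded by a polynomial. For fixed $G$, a maximally permissive supervisor for a solvable finite specification can be constructed in polynomial time.

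(iii) If $\mathrm{ca}(G)<\infty$, then $\mathrm{size}_G(n)=\Omega(n^{\mathrm{ca}(G)})$. If $\overline{\mathrm{ca}}(G)<\infty$, then $\mathrm{size}_G(n)=O(n^{\overline{\mathrm{ca}}(G)})$.

*Proof:* (i) The supervisor $D^+$ has at most $|X|2^{|X|n}+1$ states.

For the lower bound, take $P$, $Q$ and a word $\rho$ witnessing (IDA) in $H$, and let $\pi_0$ lead to $P$. Given $m$, put $\pi=\pi_0\rho^m$. For $1\le i\le m$, let $\xi_i$ be the shadow of $\pi_0\rho^i$ that reaches $P$, takes the loop at $P$ exactly $i-1$ times, and then passes to $Q$. The same three paths of $H$ are used for all $i$. Since $P\ne Q$, no $\xi_i$ is a prefix of another. Each can be continued to the end of $\pi$ by the loop at $Q$.

The pair $Q$ is rich. Take a lasso $(u,v,\tau)$ for it with $|u|>k$, and put
$$E_i=\{uv^{2i}\tau,\ uv^{2i+1}\tau\},\qquad\kappa_f=\tau .$$
Then (7-a) holds, and (7-b) holds because $|\tau|\le|v|$ and $\tau$ is not a prefix of $v$. The $\xi_i$ have $O(m)$ prefixes in total. The states $\mathrm{Av}(d,\tau)$ that occur have $d=O(m)$ and share one automaton with $O(m)$ states. So Lemma 7 gives a specification with $O(m)$ states whose maximally permissive supervisors have at least $2^m$ states.

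(ii) In the target $(g,W)$ of each transition of $D$, retain at most one pair $(x,z)$ for each $x$ such that $(g,x)$ is linear. Choose one with the shortest forbidden word, counting an absent word as infinitely long. The forbidden words for $(g,x)$ form a chain, so Lemmas 4 and 5(ii) show that the new target is equivalent to the old one. By Lemma 2, we obtain an automaton $A\simeq D$.

Suppose that a shadow with more than $|X|^2$ steps ends in a nonlinear pair. By (3-c), it was in a rich pair $|X|^2$ steps earlier. Hence any route has at most $(\mathrm{ca}(G)+1)|X|^{|X|^2}$ shadows that end in nonlinear pairs. Every reachable state $(g,W)$ of $A$ therefore satisfies
$$|W|\le|X|+(\mathrm{ca}(G)+1)|X|^{|X|^2}.$$
So $A$ has polynomially many reachable states, each with polynomially many choices in (6-b). The relation $W^\uparrow$ is computable in polynomial time. So are the forbidden words, since they have polynomial length and lie on fixed regular chains. Theorem 1 completes the proof.

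(iii) For the upper bound, freeze, in the target $(g,W)$ of each transition, every pair $(x,z)$ with $z\in Z$ and $K(g,x)$ finite. A reachable $W$ then has at most $\overline{\mathrm{ca}}(G)$ members outside the fixed finite set $X\times U$. Apply Lemma 2 and Theorem 1.

For the lower bound, we may assume $r=\mathrm{ca}(G)\ge1$. Take a route with $r$ shadows $\xi_i$ that end in rich pairs, and lassos $(u_i,v_i,\tau_i)$ for these pairs. Given $m$, choose $r$ disjoint intervals, listed in decreasing order, each consisting of $rm\max_i|v_i|$ integers. Let all these integers be $O(m)$ and exceed $k$ and every $|u_i\tau_i|$.

We choose $E_1,\dots,E_r$ in turn. At least $rm$ of the words $u_iv_i^j\tau_i$ have their length in the $i$-th interval. They form an antichain, so each previously chosen word has at most one of them as a prefix. Thus we can let $E_i$ consist of $m$ of them that are prefixes of no previously chosen word.

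The union of the $E_i$ is an antichain, so Lemma 7 applies with $\kappa_f=f$ and all $s_i$ empty. There are $O(1)$ gates. The words $u_iv_i^j\tau_i$ with $j=O(m)$ have only $O(m)$ distinct suffixes. Hence the specification has $O(m)$ states, and its maximally permissive supervisors have at least $m^r$. ∎

## VI. Pushdown Specifications

A state of $D$ may contain many stacks. We first show that one stack suffices for tame plants.

**Proposition 2.** If $G$ is tame and $R$ is a solvable pushdown specification without silent moves, then a pushdown automaton $A\simeq D$ can be computed.

*Proof:* By (P1), the set $\{z:(x,z)\in W^\uparrow\}$ is effectively regular for each $x$. In particular, every state of $D$ has a finite and computable set of successors.

**Claim 1.** If $(g,x)$ is not rich for any $(x,z)\in W$, then $(g,W)$ is equivalent to a state of a computable finite automaton.

Unfold $(g,W)$ for $|X|^2$ steps. By (3-c), at each state $(g',W')$ of that depth, $(g',x')$ is linear for all $(x',z')\in W'$. By Lemmas 4 and 5(ii),
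$$(g',W')\simeq g'\,\|\,\mathrm{Av}(0,f_1)\,\|\cdots\|\,\mathrm{Av}(0,f_j),$$
where $f_1,\dots,f_j$ are those forbidden words that exist. Their existence is decidable by (P1), and they can then be found by search. This proves the claim.

**Claim 2.** Suppose that $K$ is finite for every fork in a set $\mathrm{Post}(p,\sigma)$ with $p$ reachable from $g$. Then $(g,\{(g,z)\})$ is equivalent to a configuration of a computable pushdown automaton.

Consider a state $(p,\{(p,z)\}\cup V)$, where $p$ is reachable from $g$, $z\in Z$ and $V\subseteq X\times U$. In a transition along $p\xrightarrow{\sigma}p'$, the pairs in $V$ give rise to pairs in $X\times U$. The pair $(p,z)$ gives rise to one pair $(p',z')$, and to one pair $(x',z_{x'})$ for each fork $(p',x')$ in $\mathrm{Post}(p,\sigma)$. Freeze the latter pairs. The target then has the same form as the source, and equivalence is preserved by Lemma 2.

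Keep $p$ and $V$ in the finite control, and use the stack of $z$. Each of $z'$ and the $z_{x'}$ results from $z$ by one rule of $R$. For fixed rules, membership of the new pairs in $W^\uparrow$ and the values $z_{x'}[x']$ are determined by regular conditions on $z$, by (P1). The claim follows from (P2).

Now unfold $D$ from its root for $|X|+1$ steps. Let $(g,W)$ be a state at that depth, reached along the route $\pi$. Write $W=\{(g,z)\}\cup W_1$, where $(g,z)$ comes from $\pi$ itself and $W_1$ comes from the other shadows. Each of those passes through a fork, so by (5-a) Claim 1 applies to $(g,W_1)$.

The route $\pi$ contains a state $p$ that lies on a cycle. If $(p,p)$ is not rich, neither is $(g,g)$, and Claim 1 applies to $(g,W)$ itself. If $(p,p)$ is rich, all forks reachable from $g$ are late, and Claim 2 applies by (5-b). Lemma 4 gives
$$(g,W)\simeq(g,\{(g,z)\})\,\|\,(g,W_1),$$
so $(g,W)$ is equivalent to the product of a pushdown automaton and a finite automaton. Attaching these finitely many automata to the finite unfolding of $D$ yields $A$. ∎

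For the converse we need a property shared by all maximally permissive pushdown supervisors.

**Lemma 8.** Let $\pi$ be a route, $\varphi$ a morphism from words over a finite alphabet to combs, and $\Lambda$ a regular language. Suppose that $T_w=\bar\pi\varphi(w)\cdot0$ is simulated by $G$ for all $w\in\Lambda$. If $MSP(G,R)$ contains a pushdown automaton $S$, possibly with silent moves, then $\{w\in\Lambda:T_w\text{ is safe}\}$ is context-free.

*Proof:* By (1-c), $T_w$ is safe iff $T_w\sqsubseteq S$. For a comb $\gamma=(F_1,\sigma_1)\cdots(F_j,\sigma_j)$, we have $\gamma\cdot0\sqsubseteq y_1$ iff there is a path $y_1\xrightarrow{\sigma_1}\cdots\xrightarrow{\sigma_j}y_{j+1}$ with $F_i\sqsubseteq y_i$ for all $i\le j$. By (P1) and (P2), the combs over a fixed finite set of letters that satisfy $\gamma\cdot0\sqsubseteq S$ form a context-free language. Such languages are closed under left quotient by a word, inverse morphisms and intersection with regular languages [19]. ∎

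We encode letters in combs as follows. Let $\rho$ be a cycle of $G$ at $p$ with label $v$. Let $\tau\in K(p,p)$ satisfy $|\tau|\le|v|$ and not be a prefix of $v$. Increase $k$ so that $k\ge|\tau|$. Choose $C\ge k+5$ larger than the size of every antichain in every set $K(g,x)$ with $(g,x)$ not rich, which is possible by (3-c). For $\alpha\in\{1,2,3,4\}$, define the *block*
$$\beta_\alpha=\bar\rho^{\,\alpha}\,\rho^\circ\,\bar\rho^{\,C}.$$
It consists of *rounds* numbered from $0$, of which only round $\alpha$ is bare. For a word $w$, let $\beta_w$ be the concatenation of the blocks of its letters. If $t$ is the spine state at the beginning of a round, then
$$\tau\in L(t^+)\quad\text{iff}\quad\text{that round is full}.\tag{3}$$
Indeed, $\tau\in L(F_p)$, whereas at the beginning of a bare round all traces of $t$ of length at most $|v|$ are prefixes of $v$.

**Lemma 9.** Suppose that $G$ has a rich fork. Then there are a route $\pi$, a path $\eta$ continuing it, and blocks as above with the following property. For any pushdown automata $P_1,P_2$ over $\{1,2,3,4\}$, each with one initial configuration and no silent moves, there is a solvable pushdown specification without silent moves such that, for all nonempty $w$, the automaton $T_w=\bar\pi\bar\eta\beta_w\cdot0\sqsubseteq G$ is safe iff $w$ is a trace of both $P_1$ and $P_2$.

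*Proof:* Let $(g,x)$ be a rich fork in $B$, and let $\pi$ be a route whose last step selects $g$ from $B$. Take a lasso $(u,v,\tau)$ for $(g,x)$ with $u$ nonempty, through a pair $(p,q)$. Let $\eta$ and $\rho$ be the first components of its path and its cycle, and form the blocks from $\rho$ and $\tau$.

For each configuration $c$ of $P_1$ or $P_2$, define recursively
$$\mathrm{code}(c)=\sum_{c\xrightarrow{\alpha}c'}\beta_\alpha\cdot\mathrm{code}(c').$$
Put $e_i=\bar\eta\cdot\mathrm{code}(c_i)$, where $c_i$ is the initial configuration of $P_i$. Let $R$ be a chain of gates along $\pi$, regarded as its own shadow, in which each gate has the next one as its option. The last gate has
$$O(g)=\{e_1^+\|g\},\qquad O(x)=\{e_2^+\|x\}.$$
This is a pushdown automaton without silent moves. Put $t_w=\bar\eta\beta_w\cdot0$.

If $w$ is a trace of both $P_i$, then $t_w\sqsubseteq e_1$ and $t_w\sqsubseteq e_2$, so $T_w$ is safe by Lemma 6(i). This includes the empty word, so $R$ is solvable.

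Conversely, let $T_w$ be safe, and let $\alpha$ be the first letter of $w$. The word $uv^{\alpha+C}\tau$ is a trace of $t_w$, $g$ and $x$, which gives (long) at every gate. Lemma 6(ii) and (iii) therefore yield
$$t_w^+\|g\sqsubseteq e_1^+,\qquad t_w^+\|x\sqsubseteq e_2^+ .$$
We treat the second relation, the first being analogous. Let $t_w$ follow its spine while the plant follows the second component of the lasso. Up to the beginning of round $4$ of the last block, the left side retains a trace of length at least $k$ that ends in $\tau$. So the response of $e_2^+$ can enter neither $\bot$ nor a side tree, and stays on spines.

At the beginning of a block $\beta_\alpha$ of $t_w$, the response must therefore select a transition $c\xrightarrow{\alpha'}c'$ of $P_2$. At the beginning of round $\alpha'$ it lacks the trace $\tau$, by (3). The plant is then in $q$, and $\tau\in L(q)$. So round $\alpha'$ of $\beta_\alpha$ is bare, that is, $\alpha'=\alpha$. By induction on the blocks, $w$ is a trace of $P_2$. ∎

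When only (5-b) fails, the two runs of a fork have too little common behavior to carry blocks. They can, however, still impose two different deadlines.

**Lemma 10.** If $G$ satisfies (5-a) but not (5-b), then some solvable pushdown specification without silent moves has no maximally permissive pushdown supervisor, even with silent moves.

*Proof:* Let $(g,x)$ be a late fork in $B$ with $K(g,x)$ infinite, and let $p$ be as in Definition 5. Take a route $\pi$ to $p$, and a path $\eta$ from $p$ whose last step selects $g$ from $B$. By (3-a), there are a cycle $\rho$ at $p$, with label $v$, and a word $\tau$ from which blocks can be formed.

Since $K(g,x)$ is infinite, $(g,x)$ reaches a pair that lies on a cycle and has nonempty $K$. This pair is not rich, so by (3-a) its cycle contains a controllable event. After rotating the cycle, we obtain words $u_1,v_1$ with $|u_1|\ge k$, $v_1$ nonempty, and $u_1v_1^m\in K(g,x)$ for all $m\ge1$. Put $\ell_m=F_g+\langle u_1v_1^m\rangle$ and
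$$T_{i,j,m}=\bar\pi\,\beta_1^i\beta_2^j\beta_3\,\bar\eta\cdot\ell_m .$$
Then $T_{i,j,m}\sqsubseteq G$.

The specification $R$ consists of chains of gates, each formed from a transition of $G$ and its own source state. First comes a chain along $\pi$, which leads to a gate $z_\varepsilon$. For $w\in\{1,2\}^*$, the gate $z_w$ belongs to the first transition of $\rho$, and the target of this transition has three options, indexed by $\alpha=1,2,3$. Option $\alpha$ continues the chain along $\rho^{\alpha+1+C}$, with one change: the gate $z$ at the beginning of round $\alpha$ is replaced by $z\|\mathrm{Av}(0,\tau)$.

For $\alpha=1,2$, this chain leads to $z_{w\alpha}$. For $\alpha=3$, it continues along $\eta$, and its last gate has
$$O(g)=\{\ell_{2i+j}^+\|g\},\qquad O(x)=\{\ell_{i+2j}^+\|x\},$$
where $i$ and $j$ count the letters $1$ and $2$ in $w$.

This is a pushdown automaton without silent moves. It stores $w$ on the stack, and the component $\mathrm{Av}(0,\tau)$ can be dropped after one round. In the last two options, each stack symbol is popped in exchange for one or two repetitions of $v_1$.

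**Claim.** For $i,j,m\ge1$, the automaton $T_{i,j,m}$ is safe iff $m\le\min(2i+j,\ i+2j)$.

If the inequality holds, then $\ell_m\sqsubseteq\ell_{2i+j}$ and $\ell_m\sqsubseteq\ell_{i+2j}$. Apply Lemma 6(i) backwards, using option $\alpha$ for the block $\beta_\alpha$. The components $\mathrm{Av}(0,\tau)$ are respected, by (3) and (S2). So $T_{i,j,m}$ is safe. In particular, $R$ is solvable.

Conversely, let $T_{i,j,m}$ be safe. We apply Lemma 6(ii) forwards along its spine. Condition (long) always holds, since the spine ends with $u_1v_1^m$. Outside bare rounds, (apart) holds by Lemma 6(iii).

Let $t'$ be a spine state whose next letter belongs to a bare round, and let $g'$ be the corresponding plant state. If $s$ labels the rest of that round, then $L(t')\subseteq L(g')$ contains the antichain $\{sv^d\tau:0\le d<C\}$. If (apart) failed for some $x''$, this antichain would lie in $K(g',x'')$. But $(g',x'')$ is a fork and hence not rich, which contradicts the choice of $C$.

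So Lemma 6(ii) applies at every step. Suppose that it yields option $\alpha'$ at the beginning of a block $\beta_\alpha$. At the beginning of round $\alpha'$ it then gives $t^+\|p\sqsubseteq z\|\mathrm{Av}(0,\tau)$ for the spine state $t$. By (3), $\alpha'=\alpha$, and we continue from $t^+\|p\sqsubseteq z$. The last gate is therefore reached with $w=1^i2^j$, and gives
$$\ell_m^+\|g\sqsubseteq\ell_{2i+j}^+,\qquad\ell_m^+\|x\sqsubseteq\ell_{i+2j}^+ .$$
The word $u_1v_1^m$ is a trace of both left sides. It is longer than $k$ and ends in a controllable event, so the inequality follows. This proves the claim.

The automaton $T_{i,j,m}$ has the form $\bar\pi\varphi(1^i2^j3\,4^m)\cdot0$ for a morphism $\varphi$. By Lemma 8, it suffices to show that
$$\{1^i2^j3\,4^m:\ i,j,m\ge1,\ m\le\min(2i+j,\ i+2j)\}$$
is not context-free. Apply the pumping lemma, with constant $n$, to $1^n2^n3\,4^{3n}$. The pumped factors cannot contain the letter $3$. If they contain no $4$, deleting them violates the inequality. Otherwise they contain no $1$, some number $a\ge0$ of letters $2$, and some number $b\ge1$ of letters $4$. Repeating them requires $b\le a$, and deleting them requires $b\ge2a$. This is impossible. ∎

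**Theorem 3.** For a finite plant $G$, the following are equivalent, where specifications have no silent moves.

(i) $G$ is tame.

(ii) From every solvable pushdown specification, one can compute a maximally permissive pushdown supervisor without silent moves.

(iii) Every solvable pushdown specification has a maximally permissive pushdown supervisor, possibly with silent moves.

*Proof:* The completion of a pushdown automaton is a pushdown automaton. So (i) implies (ii), by Proposition 2 and Theorem 1. Clearly (ii) implies (iii).

Suppose that $G$ is not tame. If (5-a) holds, Lemma 10 refutes (iii). Otherwise apply Lemma 9 to automata $P_1$ and $P_2$ whose traces are the prefixes of the words $1^i2^i3^j4$ and $1^j2^i3^i4$ respectively, where $i,j\ge1$. The words $w\in1^+2^+3^+4$ for which $T_w$ is safe are then exactly the words $1^i2^i3^i4$. This language is not context-free, so Lemma 8 refutes (iii). ∎

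For plants with a rich fork, much stronger supervisor models fail as well.

**Corollary 1.** If $G$ is finite and $\mathrm{ca}(G)\ge2$, then there is a solvable pushdown specification $R$ such that, for every $S\in MSP(G,R)$, it is undecidable whether a given modal $\mu$-calculus formula holds in some initial state of $S$. In particular, $MSP(G,R)$ contains no higher-order pushdown automaton.

*Proof:* The valid computations of a Turing machine form the intersection of two context-free languages [19]. Hence there are context-free $L_1,L_2\subseteq\{1,2\}^*$ for which it is undecidable, given $w_0$, whether $L_1\cap L_2$ contains a word with prefix $w_0$. By Greibach normal form, the prefixes of $L_i4$ are the traces of a pushdown automaton $P_i$ without silent moves. Take $R$ from Lemma 9.

By (1-c), the answer for $w_0$ is positive iff $T_w\sqsubseteq S$ for some $w\in w_0\{1,2\}^*4$. For a finite tree $F$, the property $F\sqsubseteq y$ is expressed by a modal formula. So the path condition in the proof of Lemma 8 expresses this question by a formula with one least fixpoint, computable from $w_0$. The last assertion holds because higher-order pushdown graphs have decidable monadic second-order theories [20]. ∎

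Call a controllable event a *shutdown event* if it is enabled in every state that is not a deadlock and leads only to deadlocks. For plants with such an event, both dichotomies are determined by $\mathrm{ca}(G)$ alone.

**Corollary 2.** Let $G$ be a finite plant with a shutdown event. If $\mathrm{ca}(G)$ is finite, then $\mathrm{size}_G(n)=\Theta(n^{\mathrm{ca}(G)})$. Moreover, the conditions of Theorem 3 hold iff $\mathrm{ca}(G)\le1$, and this holds iff $\mathrm{size}_G(n)=O(n)$.

*Proof:* A pair with infinite $K$ reaches a pair on a cycle. The shutdown event belongs to the set $K$ of that pair and does not occur on the cycle, so both pairs are rich by (3-a). Hence $\mathrm{ca}(G)=\overline{\mathrm{ca}}(G)$, and (5-a) implies (5-b). Apply Observation 1 and Theorems 2 and 3. ∎

Finally, we return to the verification problem discussed in [7].

**Corollary 3.** For a fixed finite plant $G$ with $\mathrm{ca}(G)<\infty$, it is decidable in polynomial time whether $S\in MSP(G,R)$, given finite $S$ and $R$. For a tame finite plant, this is decidable given a finite $S$ and a pushdown $R$ without silent moves.

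*Proof:* Check that $S\in SP(G,R)$. If so, construct $A\simeq D$ as in Theorem 2(ii) or Proposition 2, and check $A\sqsubseteq S$. This is correct by Theorem 1. Simulation is decidable in polynomial time between finite automata, and it is decidable in both directions between a pushdown automaton and a finite one [21]. ∎

## VII. Conclusion

We have classified finite plants by the cost of maximally permissive similarity control under full event observation. For finite specifications, the worst-case supervisor size is either polynomially bounded or exponential, according to whether the control ambiguity is finite. For pushdown specifications without silent moves, a maximally permissive pushdown supervisor exists in every solvable case exactly when the plant is tame, and it can then be computed. Both conditions are decidable in polynomial time.

The degree of our polynomial bound depends on the plant and may be large. Infinite plants, partial observation and nonblocking requirements are not covered. Proposition 2 uses the image-finiteness of the specification, and we make no claim for specifications with silent moves.

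When $\mathrm{ca}(G)<\overline{\mathrm{ca}}(G)$, Theorem 2 does not determine the exact order of growth. This leaves the following question.

*Problem:* If $\mathrm{ca}(G)$ is finite, is there always an integer $d$ with $\mathrm{size}_G(n)=\Theta(n^d)$?

## References

[1] P. J. Ramadge and W. M. Wonham. Supervisory control of a class of discrete event processes. *SIAM Journal on Control and Optimization* 25(1):206–230, 1987.

[2] C. Zhou, R. Kumar and S. Jiang. Control of nondeterministic discrete-event systems for bisimulation equivalence. *IEEE Transactions on Automatic Control* 51(5):754–765, 2006.

[3] N. Kushi and S. Takai. Synthesis of similarity enforcing supervisors for nondeterministic discrete event systems. *IEEE Transactions on Automatic Control* 63(5):1457–1464, 2018.

[4] S. Takai. Synthesis of maximally permissive supervisors for nondeterministic discrete event systems with nondeterministic specifications. *IEEE Transactions on Automatic Control* 66(7):3197–3204, 2021.

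[5] J. Li and S. Takai. Synthesis of maximally permissive supervisors for similarity control of partially observed nondeterministic discrete event systems. *Automatica* 135, 2022.

[6] Y. Wang, Z. Zhu, R. van Glabbeek, J. Zhang and Y. Li. The similarity control problem with required events. arXiv:2602.09360, 2026.

[7] Y. Wang, Z. Zhu, R. van Glabbeek, S. Takai, J. Zhang and L. Tan. More on maximally permissive similarity control of discrete event systems. arXiv:2407.08068.

[8] A.-K. Schmuck, S. Schneider, J. Raisch and U. Nestmann. Supervisory control synthesis for deterministic context free specification languages. *Discrete Event Dynamic Systems* 26(1):5–32, 2016.

[9] T. Masopust. A note on controllability of deterministic context-free systems. *Automatica* 48(8):1934–1937, 2012.

[10] P. A. Abdulla, Y.-F. Chen, L. Holík, R. Mayr and T. Vojnar. When simulation meets antichains. In *Proc. TACAS*, 2010.

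[11] D. Kuperberg and A. Majumdar. Computing the width of non-deterministic automata. arXiv:1811.00483, 2018.

[12] A. Weber and H. Seidl. On the degree of ambiguity of finite automata. *Theoretical Computer Science* 88(2):325–349, 1991.

[13] J.-C. Birget. Intersection and union of regular languages and state complexity. *Information Processing Letters* 43(4):185–190, 1992.

[14] R. J. van Glabbeek. The linear time – branching time spectrum I. In *Handbook of Process Algebra*, Elsevier, 2001.

[15] D. Bustan and O. Grumberg. Simulation-based minimization. *ACM Transactions on Computational Logic* 4(2):181–206, 2003.

[16] I. Walukiewicz. Pushdown processes: games and model-checking. *Information and Computation* 164(2):234–263, 2001.

[17] O. Serre. Note on winning positions on pushdown games with ω-regular conditions. *Information Processing Letters* 85(6):285–291, 2003.

[18] J. Esparza, A. Kučera and S. Schwoon. Model checking LTL with regular valuations for pushdown systems. *Information and Computation* 186(2):355–376, 2003.

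[19] J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

[20] A. Carayol and S. Wöhrle. The Caucal hierarchy of infinite graphs in terms of logic and higher-order pushdown automata. In *Proc. FSTTCS*, 2003.

[21] A. Kučera and R. Mayr. On the complexity of checking semantic equivalences between pushdown processes and finite-state processes. *Information and Computation* 208(7):772–796, 2010.
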